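# Manifolds in a random landscape of finite dimension: complexity of stationary points and minima, uniformly in the volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N$-component elastic manifold on a periodic lattice of $L^d$ sites in a smooth isotropic Gaussian potential. Its annealed complexities of stationary points and of local minima are known for $N\to\infty$ at fixed $L$. We prove two-sided bounds valid for every $N$ and $L$. The large-$N$ formulas, with the disorder variance multiplied by $1+2/N$, are exact lower bounds. The error of the large-$N$ formulas is $O(N^{-1/80})$ for minima and $O(\log N/N)$ for stationary points, with absolute constants, and the second rate is optimal. For nearest-neighbour elasticity in $d\le3$ both errors are $O(N^{-1/80}(L_c^{-d}+L^{-d}))$, where $L_c$ is the Larkin length. Hence the continuum formulas of Fyodorov and Le Doussal, including the massless ones, hold when $N\to\infty$ is taken after the thermodynamic and continuum limits.

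---

An elastic manifold in a random medium becomes metastable beyond a scale known as the Larkin length. Its mean number of equilibria is then expected to grow exponentially with the number of Larkin volumes in the sample. The growth rate is defined by letting the volume diverge at a fixed number $N$ of components. Mean-field calculations take the limits in the opposite order, and here we compare the two.

Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. A configuration $\mathbf u:\Omega\to\mathbb R^N$ has energy [1,2]

$$
\mathcal H[\mathbf u]=\frac12\sum_{x,z}A_{xz}\,\mathbf u(x)\cdot\mathbf u(z)+\sum_xV(\mathbf u(x),x).
$$

Throughout, $A$ is a real symmetric, positive definite, translation invariant matrix with eigenvalues $a(k)$, and $\int_k=L^{-d}\sum_k$. The main example is $A=\mu-t\Delta$ with $\mu,t>0$, for which $a(k)=\mu+2t\sum_i(1-\cos k_i)$. The potential is centered Gaussian with

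$$
\overline{V(\mathbf u,x)V(\mathbf u',z)}=N\,B\big(|\mathbf u-\mathbf u'|^2/N\big)\,\delta_{xz}.
$$

We assume that $B(r)=\int e^{-\lambda^2r}\vartheta(d\lambda)$ for a finite positive measure $\vartheta$ with finite eighth moment, and that $b:=4B''(0)>0$. Let $\mathcal N_{\rm tot}$ and $\mathcal N_{\rm st}$ be the numbers of stationary points and of local minima. The subscript $*$ will stand for either "tot" or "st". We define, without taking any limit,

$$
\Sigma^N_*=\frac{\log\overline{\mathcal N_*}}{NL^d}.
$$

For a single site these quantities were evaluated in [3,4]. For the line with $N=1$, Fyodorov, Le Doussal, Rosso and Texier [5] related the total complexity to a generalized Lyapunov exponent. For $N\to\infty$, Fyodorov and Le Doussal [1] obtained formulas which can be written as

$$
\Sigma_*(b)=\max_{y\ge0}\Big\{\int_k\varphi_*\Big(\frac y{a(k)}\Big)-\frac{y^2}{2b}\Big\},\tag{1}
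$$

$$
\varphi_{\rm tot}(r)=\tfrac12\log(1+r^2),\qquad \varphi_{\rm st}(r)=\log(1+r)-\frac r{1+r}.
$$

Ben Arous, Bourgade and McKenna [6, Theorems 2.2 and 2.4] proved that $\Sigma^N_*\to\Sigma_*(b)$ for $A=\mu-t\Delta$ with $L,\mu,t,b$ fixed, using the determinant asymptotics of [7]. Later work treats large deviations of the same determinants by physical methods [8], and the free energy rigorously [9].

The theorem of [6] gives no rate and no uniformity in the parameters. It therefore does not control the thermodynamic limit at any finite $N$. The continuum limit is more demanding still, since the complexity per site then tends to zero and the error must tend to zero with it. Our aim is to supply such bounds.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\varepsilon=CN^{-1/80}$, for all $N,L,d\ge1$ and all $A$ and $B$ as above,*

$$
\Sigma^N_*\ \ge\ \Sigma_*\big((1+2/N)\,b\big),\tag{2}
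$$

$$
\Sigma^N_*\ \le\ \Sigma_*(b)+\sum_{j\ge0}\frac{\varepsilon^j}{32^{j(j-1)/2}}\Big[\Sigma_*\big(32^j(1+\varepsilon)b\big)-\Sigma_*(b)\Big].\tag{3}
$$

Both bounds involve only the large-$N$ formula itself, so they inherit its scaling. For $A=\mu-t\Delta$ and $d\le3$ we define the Larkin length, as in [1], by $L_c=(t^2/3b)^{1/(4-d)}$.

**Theorem 2.** *Under the same assumptions, with an absolute constant $C$,*

$$
0\le\Sigma^N_{\rm tot}-\Sigma_{\rm tot}(b)\le\frac{8\log(N+1)}N,\qquad 0\le\Sigma^N_{\rm st}-\Sigma_{\rm st}(b)\le CN^{-1/80}.\tag{4}
$$

*If $A=\mu-t\Delta$ and $d\le3$, then for all $N,L$ and all $\mu,t,b>0$,*

$$
0\le\Sigma^N_*-\Sigma_*(b)\le CN^{-1/80}\big(L_c^{-d}+L^{-d}\big).\tag{5}
$$

The first rate in (4) cannot be improved as a uniform bound. For $L=1$ and $\mu^2<b$, the mean $\overline{\mathcal N_{\rm tot}}$ is of order $\sqrt N e^{N\Sigma_{\rm tot}(b)}$ [4].

**Corollary.** *Let $A=\mu-t\Delta$, $d\le3$ and $m\ge0$. At fixed $N$, let first $L\to\infty$, and then $L_c\to\infty$ with $\mu L_c^2/t\to m$. The iterated lower and upper limits $\sigma^-_*$ and $\sigma^+_*$ of $L_c^d\,\Sigma^N_*$ satisfy*

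$$
\sigma_*(m)\le\sigma^-_*\le\sigma^+_*\le\sigma_*(m)+CN^{-1/80},
$$

$$
\sigma_*(m):=\max_{y\ge0}\Big\{\int_{\mathbb R^d}\frac{d^dk}{(2\pi)^d}\,\varphi_*\Big(\frac y{m+k^2}\Big)-\frac32y^2\Big\}.
$$

*For $m=0$ one also has $\sigma^-_*\ge(1+2/N)^{d/(4-d)}\sigma_*(0)$.*

We switch on the disorder as a Brownian motion and follow a regularized determinant along it. Several ingredients are borrowed. Moving spectral parameters are the method of random characteristics [10]. Hamilton–Jacobi equations are known for limiting log-determinants [11] and for mean-field free energies [12]. The cancellation behind (7) below is that of Parisi and Sourlas [13]. The regularization $|\det(M-i\epsilon)|$ is used for counting stationary points in [14]. Our Perron–Frobenius argument is modeled on the stability theory of the matrix Dyson equation [15]. The main new step is the finite-$N$ inequality (11). Its proof, and those of Theorem 2 and the Corollary, are in the Supplementary Material.

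We begin with the Kac–Rice formula [16, Theorems 6.2 and 6.4]. Matrices of size $Nn$ have $N\times N$ blocks $K_{xz}$. We write $\Pi_x$ for the projection on site $x$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\mathbf A=A\otimes I_N$. The Hessian of $V(\cdot,x)$ at any point has covariance $\frac bN(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Let $E_\alpha$ run over the matrices $I_N$, $\sqrt2e_ie_i^T$ and $e_ie_j^T+e_je_i^T$ ($i<j$), each placed in any one diagonal block. Then the Hessian of $\mathcal H$ has the law of $M_T$, where

$$
M_s=\mathbf A+\sum_\alpha W_\alpha(s)E_\alpha,\qquad T=b/N,
$$

and the $W_\alpha$ are independent standard Brownian motions. The gradient at a point is independent of the Hessian there, and its density at zero integrates over $\mathbf u$ to $1/\det\mathbf A$. Thus, as in [1,6],

$$
\overline{\mathcal N_*}=\frac{\overline{\mathcal D_*(M_T)}}{\det\mathbf A},\qquad \mathcal D_{\rm tot}(M)=|\det M|,\qquad \mathcal D_{\rm st}(M)=\det M\;1_{M>0}.\tag{6}
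$$

The tensor $\sum_\alpha(E_\alpha)_{ij}(E_\alpha)_{kl}$ is symmetric in all four indices. Hence, for complex symmetric $K$ and $K'$,

$$
[K,K']:=\sum_\alpha{\rm tr}(KE_\alpha)\,{\rm tr}(K'E_\alpha)=\sum_\alpha{\rm tr}(KE_\alpha K'E_\alpha).\tag{7}
$$

Explicitly, $[K,K]=\sum_x\big(({\rm tr}K_{xx})^2+2\,{\rm tr}(K_{xx})^2\big)$, where ${\rm tr}(K_{xx})^2$ is the trace of the square. Let $\partial_\alpha$ be the derivative in $M$ along $E_\alpha$, and set

$$
\mathcal GF=\frac12\sum_\alpha\big(\partial_\alpha^2F+(\partial_\alpha F)^2\big).
$$

The Itô drift of $e^{F(M_s)}$ is then $e^F\mathcal GF$.

**Total complexity.** For real symmetric $M$ and $Y>0$ put

$$
F(M,Y)=\log|\det(M-iY)|,\qquad G=(M-iY)^{-1}=R+iJ,
$$

with $R,J$ real symmetric. Then $J=GYG^\dagger>0$. We have $\partial_\alpha F={\rm tr}(RE_\alpha)$, and (7) gives $\sum_\alpha\partial_\alpha^2F=-[R,R]+[J,J]$. Therefore

$$
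\nabla_YF=J,\qquad \mathcal GF=\tfrac12[J,J].\tag{8}
$$

The real part of the resolvent, which is ultraviolet divergent in $d\ge2$, has dropped out.

Fix $y>0$, and let $y_s=y(1-s/T)$ and $U_s=e^{F(M_s,y_sI)}$. On compact subintervals of $[0,T)$ all derivatives of $e^F$ grow at most polynomially in $M$. Since ${\rm tr}(J_{xx})^2\ge({\rm tr}J_{xx})^2/N$, Itô's formula gives

$$
\frac d{ds}\overline{U_s}\ \ge\ \overline{U_s\sum_x\Big(\frac{1+2/N}2({\rm tr}J_{xx})^2-\frac yT\,{\rm tr}J_{xx}\Big)}\ \ge\ -\frac{ny^2}{2T^2(1+2/N)}\,\overline{U_s}.\tag{9}
$$

Initially $\log U_0=\log\det\mathbf A+Nn\int_k\varphi_{\rm tot}(y/a(k))$. By dominated convergence, $\overline{U_s}\to\overline{\mathcal D_{\rm tot}(M_T)}$ as $s\to T$. Integrating (9) and optimizing over $y$ proves (2) for stationary points.

**Complexity of local minima.** For $Y>0$ with $M+Y>0$ put instead

$$
F(M,Y)=\log\det(M+Y)-{\rm tr}(YR),\qquad R=(M+Y)^{-1},\qquad J=RYR.
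$$

Now $\partial_\alpha F={\rm tr}((R+J)E_\alpha)$ and $\sum_\alpha\partial_\alpha^2F=-[R,R]-2[R,J]$, so (8) holds again.

Extend $e^{F(M,yI)}$ by zero outside $\{M+yI>0\}$. The factor $e^{-y\,{\rm tr}R}$ decays faster than any inverse power of $\|R\|$. The extension is therefore smooth, with polynomially bounded derivatives, locally uniformly in $y>0$. Hence (9) applies. Here $\log U_0=\log\det\mathbf A+Nn\int_k\varphi_{\rm st}(y/a(k))$ and $U_s\to\mathcal D_{\rm st}(M_T)$. This proves (2) for minima.

**Upper bounds.** We treat both cases together. By (8), $F$ increases with $Y$, so $F(M,Y)\ge\log\mathcal D_*(M)$. To reverse (9) we let $Y$ adapt to $M$, both from site to site and inside each block.

Let $X=(X_x)_{x\in\Omega}$, where $X_x=y_x\oplus Z_x$ is a matrix of size $N+1$ built from a number $y_x>0$ and a positive definite $N\times N$ matrix $Z_x$. For $\tau,\eta>0$ and $\beta\ge1$ define

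$$
\Lambda X=\bigoplus_x(y_xI_N+\beta Z_x),\qquad \nu_x=\|X_x\|_3,
$$

$$
\Phi(\tau,\beta,M)=\max_X\Big\{F(M,\Lambda X)-\sum_x\frac{\nu_x^2}{2\tau}+\eta\sum_x\log\det X_x\Big\}.\tag{10}
$$

For minima we also require $M+\Lambda X>0$. The barrier $\eta$ will be sent to zero.

**Proposition.** *For every real symmetric $M$ the maximizer in (10) is unique, and $\Phi$ is smooth. The derivative $\Phi_\tau$ is positive and tends to zero as $\tau\to\infty$, locally uniformly in $(\beta,M)$. With $C_0=2^{22}$,*

$$
\mathcal G\Phi\le\Phi_\tau+\frac{24}\tau\big(\beta\Phi_\beta+\eta Nn\big)+\frac{C_0}{\sqrt\beta}\,\Phi_\tau(32\tau,\beta,M).\tag{11}
$$

To deduce (3), we absorb the second term by letting $\beta$ depend on time, and the third by averaging over the scales $32^j\tau$. Put $\delta=N^{-1/80}$ and

$$
\tau_s=(1+\delta)T-s,\qquad \beta_s=\delta^{-2}\Big(\frac{\tau_s}{\delta T}\Big)^{24},\qquad p_j=\frac{(C_0\delta)^j}{32^{j(j-1)/2}}.
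$$

Let $\Phi_j(s,M)=\Phi(32^j\tau_s,\beta_s,M)$ and $q_j=\Phi_\tau(32^j\tau_s,\beta_s,M)$. For $0\le s\le T$ we have $\beta_s\ge\delta^{-2}$, and $\Phi_\beta\ge0$ because $F$ increases with $Y$. So (11) gives

$$
\partial_s\Phi_j+\mathcal G\Phi_j\le-(32^j-1)q_j+C_0\delta\,q_{j+1}+\frac{24\eta Nn}{\delta T}.\tag{12}
$$

By Itô's formula,

$$
\Phi_j(T,M_T)=\Phi_j(0,\mathbf A)+\log\mathcal E_j+\int_0^T(\partial_s\Phi_j+\mathcal G\Phi_j)\,ds.
$$

Here $\mathcal E_j$ is the final value of a positive local martingale started at $1$, so $\overline{\mathcal E_j}\le1$.

Average over $0\le j\le j_0$ with weights $\hat p_j$ proportional to $p_j$. Since $(32^{j+1}-1)p_{j+1}\ge C_0\delta p_j$, every positive $q$-term in (12) is absorbed except the last. That term contributes $r_{j_0}=C_0\delta\hat p_{j_0}\int_0^Tq_{j_0+1}ds$, which tends to zero almost surely as $j_0\to\infty$.

The choice $X_x=\sqrt\eta\,I$ in (10) shows that $\Phi_j(T,M)\ge\log\mathcal D_*(M)-o_\eta(1)$, uniformly in $j$ and $M$. By convexity of the exponential,

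$$
\mathcal D_*(M_T)\,e^{-r_{j_0}}\le\exp\Big(o_\eta(1)+\sum_{j\le j_0}\hat p_j\Phi_j(0,\mathbf A)\Big)\sum_{j\le j_0}\hat p_j\mathcal E_j.\tag{13}
$$

It remains to evaluate $\Phi$ at $M=\mathbf A$. By uniqueness, the maximizer is invariant under translations and under $O(N)$. So $X_x=y\oplus rI_N$ and $\Lambda X=(y+\beta r)I$. Hölder's inequality gives

$$
(y+\beta r)^2\le\theta\,\nu_x^2,\qquad \theta=\big(1+\beta^{3/2}N^{-1/2}\big)^{4/3}.
$$

For $\eta\le1$, Lemma 1(a) and (S2) below give $\nu_x^2\le3N\tau$. Comparing with (1),

$$
\Phi(\tau,\beta,\mathbf A)\le\log\det\mathbf A+Nn\,\Sigma_*(N\tau\theta)+\tfrac12\eta n(N+1)\log(3N\tau).
$$

At $s=0$ we have $\beta_0\le2^{24}\delta^{-26}$, and hence $\theta\le(1+2^{36}\delta)^{4/3}$.

Take expectations in (13), let $j_0\to\infty$ using Fatou's lemma, and then let $\eta\to0$. With (6) this yields

$$
\Sigma^N_*\le\Big(\sum_jp_j\Big)^{-1}\sum_jp_j\,\Sigma_*\big(32^j(1+\delta)\theta b\big).
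$$

Since $\Sigma_*$ is nondecreasing and $\sum_jp_j\ge1$, the bound (3) follows. ∎

**Massless limit and depinning.** At $m=0$ the constants of the Corollary are

$$
\sigma_*(0)=\frac{3(4-d)}{2d}\Big(\frac{c_*}3\Big)^{\frac4{4-d}},\qquad c_{\rm tot}=\int\frac{d^dk}{(2\pi)^d}\frac1{k^4+1},\qquad c_{\rm st}=\int\frac{d^dk}{(2\pi)^d}\frac1{(k^2+1)^2}.\tag{14}
$$

Thus $\sigma_{\rm tot}(0)\approx0.260$ for $d=1$ and $\sigma_{\rm tot}(0)=1/384$ for $d=2$. These are the constants $C_{\infty,d}$ predicted in [1] for the large-$N$ limit of the complexity per Larkin volume. For $N=d=1$ our lower bound is exactly $3/8$, while the numerical value in [5] is $0.46$.

The annealed depinning forces of [1] equal $(4|B'(0)|\Sigma)^{1/2}$, where $\Sigma$ is the relevant massless complexity. For the continuum model in $d\le3$, the Corollary determines these expressions at finite $N$ up to a relative error $O(N^{-1/80})$.

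All our statements concern mean counts, and they do not identify the depinning threshold of a typical sample. We have not shown that $\sigma_*^-=\sigma_*^+$ at fixed $N$, and we have not tried to optimize the exponent $1/80$.

## References

[1] Y. V. Fyodorov and P. Le Doussal, *Manifolds in high dimensional random landscape: complexity of stationary points and depinning*, arXiv:1908.09217.

[2] M. Mézard and G. Parisi, J. Phys. I **1**, 809 (1991).

[3] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007); Y. V. Fyodorov and C. Nadal, arXiv:1207.6790.

[4] Y. V. Fyodorov, *High-dimensional random fields and random matrix theory*, arXiv:1307.2379, Sections 2.2 and 4.

[5] Y. V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier, *Exponential number of equilibria and depinning threshold for a directed polymer in a random potential*, arXiv:1703.10066.

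[6] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051.

[7] G. Ben Arous, P. Bourgade and B. McKenna, Probab. Math. Phys. **3**, 731 (2022).

[8] Y. V. Fyodorov, P. Le Doussal and A. Ossipov, arXiv:2511.00954.

[9] G. Ben Arous and P. Kivimae, arXiv:2410.19094, arXiv:2410.22601 and arXiv:2605.05631.

[10] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, arXiv:1906.10677.

[11] B. C. Hall, arXiv:1910.09274; J. Grela, M. A. Nowak and W. Tarnowski, arXiv:2010.01690.

[12] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue **4**, 453 (2021).

[13] G. Parisi and N. Sourlas, Phys. Rev. Lett. **43**, 744 (1979).

[14] J. Kent-Dobias, *Stationary point complexity via minimal supersymmetry breaking*, arXiv:2606.28298.

[15] O. Ajanki, L. Erdős and T. Krüger, Probab. Theory Relat. Fields **173**, 293 (2019).

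[16] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

---

# SUPPLEMENTARY MATERIAL

Sections 1–4 prove the Proposition. Sections 5 and 6 prove Theorem 2 and the Corollary.

## 1. The regularized determinants

Put $R_0=R$ for stationary points and $R_0=(M+2Y)^{-1}$ for minima. Let

$$
\rho=Y^{1/2}R_0Y^{1/2},\qquad \tilde J=Y^{1/2}JY^{1/2}.
$$

In both cases $\partial_\alpha J=-(RE_\alpha J+JE_\alpha R)$.

**Lemma 1.** *In both cases the following hold.*

*(a) $RYR\le J$ and $\rho^2+\rho^4\le\tilde J$. Moreover $\tilde J\le I$ for stationary points, and also for minima if $M>0$.*

*(b) $\nabla_Y^2F[Q,Q]\le{\rm tr}(R_0QR_0Q)$ for every real symmetric $Q$.*

*(c) If $D\ge0$ and $K=D^{1/2}R_0D^{1/2}$, then $F(M,2Y+D)-F(M,Y)\ge\frac14{\rm tr}(K^2-K^4)$.*

*Proof for stationary points.* With $M'=Y^{-1/2}MY^{-1/2}$ we have $\tilde J=(1+M'^2)^{-1}$ and $\rho=M'\tilde J$. Thus $\tilde J-\rho^2=\tilde J^2\ge\rho^4$, which gives (a). Next,

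$$
\nabla_Y^2F[Q,Q]={\rm tr}(RQRQ)-{\rm tr}(JQJQ),
$$

which gives (b). For (c), we use monotonicity of $F$ in its second argument twice:

$$
F(M,2Y+D)-F(M,Y)\ge\log|\det(I-iD^{1/2}GD^{1/2})|=F\big(K,I+D^{1/2}JD^{1/2}\big)\ge F(K,I).
$$

Finally $F(K,I)=\frac12{\rm tr}\log(1+K^2)\ge\frac14{\rm tr}(K^2-K^4)$.

*Proof for minima.* Let $\gamma_i>0$ be the eigenvalues of $Y^{1/2}RY^{1/2}$. They are less than $1$ if $M>0$. In the same eigenbasis, $\tilde J$ has eigenvalues $\gamma_i^2$ and $\rho$ has eigenvalues $\rho_i=\gamma_i/(1+\gamma_i)$. Since $\gamma_i\ge\rho_i(1+\rho_i)$ and $J=RYR$, we get (a).

Writing $\tilde Q=Y^{-1/2}QY^{-1/2}$ in this basis,

$$
\nabla_Y^2F[Q,Q]={\rm tr}(RQRQ)-2\,{\rm tr}(RQJQ)=\sum_{i,j}\tilde Q_{ij}^2\,\gamma_i\gamma_j(1-\gamma_i-\gamma_j).
$$

Now (b) follows from $1-\gamma_i-\gamma_j\le e^{-\gamma_i-\gamma_j}\le(1+\gamma_i)^{-1}(1+\gamma_j)^{-1}$.

For (c), let $G_r=(M+2Y+rD)^{-1}$. Then $D^{1/2}G_rD^{1/2}=K(1+rK)^{-1}$, with $K\ge0$. By (8), the difference in (c) is at least

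$$
\int_0^1{\rm tr}\big(DG_r(2Y+rD)G_r\big)dr\ge\int_0^1r\,{\rm tr}\frac{K^2}{(1+rK)^2}\,dr\ge{\rm tr}\frac{K^2}{4(1+K^2)}\ge\frac14{\rm tr}(K^2-K^4).\qquad∎
$$

## 2. The variational problem

Let $\Psi(X)$ be the function maximized in (10). Its domain is nonempty, open and convex. Since $F\le Nn\log(\|M\|+\|Y\|)$, the function $\Psi$ tends to $-\infty$ at infinity. It also does so at the boundary, where $\det X$ or, for minima, $\det(M+\Lambda X)$ vanishes. So its superlevel sets are compact.

Consider any critical point $X$, and put $Y=\Lambda X$. The adjoint of $\Lambda$ is $(\Lambda^*K)_x={\rm tr}K_{xx}\oplus\beta K_{xx}$. Stationarity reads

$$
(\Lambda^*J)_x+\eta X_x^{-1}=\frac{X_x^2}{\tau\nu_x}.\tag{S1}
$$

Multiplying by $X_x$ and taking the trace,

$$
P_x:=\frac{\nu_x^2}\tau={\rm tr}\tilde J_{xx}+\eta(N+1).\tag{S2}
$$

We write $P=\sum_xP_x$. Equation (S1) also gives

$$
{\rm tr}J_{xx}\le\frac{y_x^2}{\tau\nu_x}\le\frac{y_x}\tau,\qquad J_{xx}\le\frac{Z_x^2}{\beta\tau\nu_x}\le\frac{\nu_x}{\beta\tau},\qquad \|J_{xx}\|\le\frac{y_x}{\tau\sqrt\beta}.\tag{S3}
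$$

The last bound is the geometric mean of $\|J_{xx}\|\le y_x^2/(\tau\nu_x)$ and $\|J_{xx}\|\le\nu_x/(\beta\tau)$.

For a tangent vector $\Xi=(\Xi_x)$ define

$$
|\Xi|^2=\sum_x\frac{{\rm tr}(X_x\Xi_x^2)}{\tau\nu_x}.
$$

Decompose it orthogonally as $\Xi=fX+\Xi'$, where $(fX)_x=f_xX_x$ with $f_x\in\mathbb R$, and ${\rm tr}(X_x^2\Xi'_x)=0$ for every $x$.

Define the $n\times n$ matrix $\Gamma_{xz}=P_x\delta_{xz}-\|\rho_{xz}\|_2^2$. Identifying $f$ with $\sum_xf_x\Pi_x$,

$$
f\cdot\Gamma f=\sum_xP_xf_x^2-{\rm tr}(\rho f\rho f)=\sum_x\kappa_xf_x^2+\frac12\sum_{x,z}\|\rho_{xz}\|_2^2(f_x-f_z)^2.\tag{S4}
$$

By (S2) and Lemma 1(a), the row sums satisfy

$$
\kappa_x=P_x-{\rm tr}(\Pi_x\rho^2)>{\rm tr}(\Pi_x\rho^4)\ge0.\tag{S5}
$$

So $\Gamma$ is strictly diagonally dominant with nonpositive off-diagonal entries. It is positive definite, and $\Gamma^{-1}$ has nonnegative entries.

**Lemma 2.** *At every critical point, the quadratic form $H=-\nabla^2\Psi$ satisfies*

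$$
H(\Xi)\ge\tfrac15\,f\cdot\Gamma f+\tfrac12|\Xi'|^2.
$$

*Proof.* The second derivative of $\nu_x^2/2$ along $\Xi_x$ is

$$
\frac{2\,{\rm tr}(X_x\Xi_x^2)}{\nu_x}-\frac{({\rm tr}X_x^2\Xi_x)^2}{\nu_x^4}.
$$

Hence that of $\sum_x\nu_x^2/2\tau$ is $|\Xi|^2+|\Xi'|^2$. The barrier is concave, so Lemma 1(b) gives

$$
H(\Xi)\ge\mathfrak q(\Xi)+|\Xi'|^2,\qquad \mathfrak q(\Xi):=|\Xi|^2-{\rm tr}\big(R_0(\Lambda\Xi)R_0(\Lambda\Xi)\big).
$$

We claim that $0\le\mathfrak q(\Xi)\le2|\Xi|^2$. Consider the linear map

$$
(\mathcal P\Xi)_x=\tau\nu_x\,X_x^{-1/2}\big(\Lambda^*(R_0(\Lambda\Xi)R_0)\big)_xX_x^{-1/2}.
$$

It preserves the positive semidefinite order. Since $R_0YR_0\le J$, equation (S1) gives $\mathcal PX\le X$. So $\mathcal P$ maps the bounded neighbourhood of zero $\{-X\le\Xi\le X\}$ into itself, and its spectral radius is at most $1$.

The map $\mathcal P$ is self-adjoint for the inner product defined by

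$$
(\Xi,\Xi)=\sum_x\frac{{\rm tr}(X_x^{1/2}\Xi_xX_x^{1/2}\Xi_x)}{\tau\nu_x}\le|\Xi|^2,
$$

and $(\Xi,\mathcal P\Xi)=|\Xi|^2-\mathfrak q(\Xi)$. This proves the claim.

Applying Cauchy–Schwarz to the nonnegative form $\mathfrak q$,

$$
f\cdot\Gamma f=\mathfrak q(\Xi-\Xi')\le5\,\mathfrak q(\Xi)+\tfrac54\,\mathfrak q(\Xi')\le5\,\mathfrak q(\Xi)+\tfrac52|\Xi'|^2.
$$

The lemma follows. ∎

All critical points are therefore nondegenerate maxima. By compactness of the superlevel sets, every trajectory of the gradient flow of $\Psi$ converges to one of them. Their basins are open and disjoint and cover a connected domain, so there is exactly one critical point. By the implicit function theorem $\Phi$ is smooth, with

$$
\Phi_\tau=\frac P{2\tau},\qquad \Phi_\beta=\sum_x{\rm tr}(J_{xx}Z_x).\tag{S6}
$$

## 3. Soft modes

The matrix $\Gamma$ has no uniform gap, as happens for instance at the Larkin transition. We show instead that its soft modes force $\Phi$ to grow with $\tau$. Let

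$$
\chi=\sum_{x,z}P_x(\Gamma^{-1})_{xz}P_z.
$$

**Lemma 3.** *At fixed $\beta$ and $M$,*

$$
\frac{\chi+P}{128}\le\Phi(32\tau)-\Phi(\tau)\le992\,\tau\,\Phi_\tau(32\tau).
$$

*Proof.* Let $h_x=\sum_z(\Gamma^{-1})_{xz}P_z\ge0$ and $v_x=\sqrt{h_x}$. Then $h\cdot\Gamma h=\sum_xP_xv_x^2=\chi$. We have

$$
v_x^2\le\tfrac12(h_x^2+1),\qquad (v_x-v_z)^2\le|h_x-h_z|\le\tfrac12\big((h_x-h_z)^2+1\big).
$$

The second expression in (S4) then gives $v\cdot\Gamma v\le(\chi+P)/2$. By the first expression,

$$
{\rm tr}\big((\rho v)^2\big)\ge\tfrac12(\chi-P).
$$

By Hölder's inequality, (S5) and (S4),

$$
{\rm tr}\big((\rho v)^4\big)\le\|\rho v\|_4^4={\rm tr}\big((\rho^2v^2)^2\big)\le{\rm tr}(\rho^4v^4)\le\sum_x\kappa_xh_x^2\le\chi.
$$

Use $X'=(2+v/2)X$ as a trial point at time $32\tau$. Lemma 1(c) applies with $D=vY/2$ and $K=\frac12v^{1/2}\rho v^{1/2}$. It shows that $F$ increases by at least

$$
\frac14\Big(\frac{\chi-P}8-\frac\chi{16}\Big)=\frac\chi{64}-\frac P{32}.
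$$

The barrier term increases as well. The quadratic cost changes from $P/2$ to

$$
\frac1{64}\sum_xP_x(2+v_x/2)^2\le\frac P8+\frac\chi{128}.
$$

Hence $\Phi(32\tau)-\Phi(\tau)\ge\chi/128+11P/32$, which gives the first inequality.

For the second, use the maximizer at $32\tau$ as a trial point at $\tau$. By (S6),

$$
\Phi(32\tau)-\Phi(\tau)\le(32\tau)^2\,\Phi_\tau(32\tau)\Big(\frac1\tau-\frac1{32\tau}\Big)=992\,\tau\,\Phi_\tau(32\tau).\qquad∎
$$

The function $\Phi$ increases with $\tau$. By the upper bound on $F$ in Section 2, it is $O(\log\tau)$ as $\tau\to\infty$, locally uniformly in $(\beta,M)$. Lemma 3 and (S6) then give $\Phi_\tau=O(\tau^{-1}\log\tau)$, which is the decay stated in the Proposition.

## 4. The differential inequality

The mixed derivative of $\Psi$ along $E_\alpha$ and $\Xi$ is

$$
\ell_\alpha(\Xi)=-2\,{\rm tr}(RE_\alpha J\,\Lambda\Xi).
$$

Differentiating (10) twice and using (8),

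$$
\mathcal G\Phi=\frac12[J,J]+\frac12\sum_\alpha\max_\Xi\big(2\ell_\alpha(\Xi)-H(\Xi)\big).\tag{S7}
$$

Write $\ell_\alpha(fX)=g_\alpha\cdot f$, so that $g_\alpha(x)=-2\,{\rm tr}(RE_\alpha J\Pi_xY)$. Let $|\ell_\alpha|$ denote the norm dual to $|\cdot|$. Lemma 2 gives

$$
\mathcal G\Phi\le\frac12[J,J]+\frac52\sum_\alpha g_\alpha\cdot\Gamma^{-1}g_\alpha+\sum_\alpha|\ell_\alpha|^2.\tag{S8}
$$

We need two bounds on sums over $\alpha$. For any real matrix $K$,

$$
\sum_\alpha({\rm tr}E_\alpha K)^2\le\sum_z\big(({\rm tr}K_{zz})^2+2\|K_{zz}\|_2^2\big).
$$

Hence, for real and possibly rectangular $K_1,K_2$,

$$
\sum_\alpha({\rm tr}E_\alpha K_1K_2)^2\le3\sum_z\|\Pi_zK_1\|_2^2\,\|K_2\Pi_z\|_2^2.\tag{S9}
$$

Given $Q\ge0$, take $K_1=JQ^{1/2}$ and $K_2=Q^{1/2}R$. We have $\|\Pi_zJQ^{1/2}\|_2^2\le\|J_{zz}\|\,{\rm tr}(JQ)$. By (S3), $\sum_z\|J_{zz}\|\Pi_z\le Y/(\tau\sqrt\beta)$. Together with $RYR\le J$, this yields

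$$
\sum_\alpha({\rm tr}RE_\alpha JQ)^2\le\frac3{\tau\sqrt\beta}\,({\rm tr}JQ)^2.\tag{S10}
$$

**First term of (S8).** By (S3) and (S6),

$$
\frac12[J,J]\le\sum_x\Big(\frac{\nu_x^2}{2\tau^2}+\frac{\nu_x^2}{\beta\tau^2}\Big)\le\Phi_\tau+\frac P{\tau\sqrt\beta}.\tag{S11}
$$

**Second term.** By (S10) with $Q=\Pi_xY$, and by (S2), we have $\sum_\alpha g_\alpha(x)^2\le12P_x^2/(\tau\sqrt\beta)$. Since $\Gamma^{-1}$ has nonnegative entries, Cauchy–Schwarz in $\alpha$ gives

$$
\frac52\sum_\alpha g_\alpha\cdot\Gamma^{-1}g_\alpha\le\frac{30\chi}{\tau\sqrt\beta}.\tag{S12}
$$

**Third term.** Let $K^\alpha_x=(RE_\alpha J)_{xx}$. For $\Xi_x=\xi_x\oplus\Theta_x$,

$$
\ell_\alpha(\Xi)=-2\sum_x\big(\xi_x\,{\rm tr}K_x^\alpha+\beta\,{\rm tr}(K^\alpha_x\Theta_x)\big),\qquad |\Xi|^2=\sum_x\frac{y_x\xi_x^2+\|Z_x^{1/2}\Theta_x\|_2^2}{\tau\nu_x}.
$$

Therefore

$$
|\ell_\alpha|^2\le4\sum_x\frac{\tau\nu_x}{y_x}({\rm tr}K^\alpha_x)^2+4\beta^2\sum_x\tau\nu_x\|K^\alpha_xZ_x^{-1/2}\|_2^2.\tag{S13}
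$$

By (S3), $\tau\nu_x({\rm tr}J_{xx})^2/y_x\le P_x$. So (S10) with $Q=\Pi_x$ shows that the first part of (S13), summed over $\alpha$, is at most $12P/(\tau\sqrt\beta)$.

For the second part, apply (S9) to each matrix entry:

$$
\sum_\alpha\|K^\alpha_xZ_x^{-1/2}\|_2^2\le3\sum_zS_{xz}\,\|J_{zx}Z_x^{-1/2}\|_2^2,\qquad S_{xz}:=\|R_{xz}\|_2^2.
$$

Factor $J=J^{1/2}J^{1/2}$, and use Hölder's inequality with exponents $3$ and $6$, followed by (S3):

$$
\|J_{zx}Z_x^{-1/2}\|_2^2\le\|J_{zz}\|_{3/2}\,\|Z_x^{-1/2}J_{xx}Z_x^{-1/2}\|_3\le\frac{\|Z_z\|_3^2}{\beta\tau\nu_z}\cdot\frac{\|Z_x\|_3}{\beta\tau\nu_x}.
$$

Set $w_x={\rm tr}Z_x^3/\nu_x^3\in(0,1)$. The second part of (S13), summed over $\alpha$, is then at most

$$
\frac{12}\tau\sum_{x,z}S_{xz}\nu_x\nu_z\,w_x^{1/3}w_z^{2/3}\le\frac{12}\tau\sum_{x,z}S_{xz}\,\nu_xw_x\,\nu_z.\tag{S14}
$$

Here we used $w_x^{1/3}w_z^{2/3}\le(w_x+2w_z)/3$ and the symmetry of $S$.

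By Lemma 1(a) and (S3),

$$
\sum_zS_{xz}y_z\le{\rm tr}(\Pi_xRYR)\le y_x/\tau.
$$

The Schur test then gives $\|S\|\le1/\tau$. Also $y_z=\nu_z(1-w_z)^{1/3}$, so $\nu_z\le y_z+\nu_zw_z$. Consequently (S14) is at most

$$
\frac{12}{\tau^2}\sum_x\big(\nu_xw_xy_x+\nu_x^2w_x^2\big)\le\frac{24}\tau\sum_xP_xw_x=\frac{24}\tau\big(\beta\Phi_\beta+\eta Nn\big).
$$

The equality follows from (S6) and the trace of the $Z$-component of (S1) against $Z_x$.

Adding these bounds to (S11) and (S12),

$$
\mathcal G\Phi\le\Phi_\tau+\frac{24}\tau\big(\beta\Phi_\beta+\eta Nn\big)+\frac{30\chi+13P}{\tau\sqrt\beta}.
$$

Lemma 3 and $30\cdot128\cdot992<2^{22}$ give (11). This completes the proofs of the Proposition and of Theorem 1. ∎

## 5. The optimal rate for stationary points

To bound the error per site for stationary points, a scalar regularization is enough. With $Y=\sum_xy_x\Pi_x$, define

$$
\Phi^0(\tau,M)=\max_{y_x>0}\Big\{F(M,Y)-\sum_x\frac{y_x^2}{2\tau}+\eta\sum_x\log y_x\Big\}.
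$$

At a critical point, $y_x^2/\tau=y_x\,{\rm tr}J_{xx}+\eta$. In the direction $(f_xy_x)_x$, minus the Hessian satisfies

$$
H(f)\ge{\rm tr}(\tilde Jf^2)+2\eta\sum_xf_x^2-{\rm tr}(\rho f\rho f)\ge\|\tilde Jf\|_2^2+2\eta\sum_xf_x^2.
$$

We used Lemma 1(b), ${\rm tr}(\rho f\rho f)\le{\rm tr}(\rho^2f^2)$ and $\tilde J-\rho^2=\tilde J^2$. As in Section 2, the maximizer is unique and $\Phi^0$ is smooth. Formula (S7) holds for $\Phi^0$, with $\ell_\alpha(f)=-2\,{\rm tr}(E_\alpha JfYR)$.

We have $\|Y^{1/2}R\Pi_z\|_2^2\le{\rm tr}J_{zz}\le y_z/\tau$. So (S9) gives

$$
\sum_\alpha\ell_\alpha(f)^2\le\frac{12}\tau\sum_zy_z\|\Pi_zJY^{1/2}f\|_2^2=\frac{12}\tau\|\tilde Jf\|_2^2\le\frac{12}\tau H(f).
$$

Taking the trace against $H^{-1}$ on $\mathbb R^n$, the sum of maxima in (S7) is at most $12n/\tau$. Further, $\tilde J\le I$ gives ${\rm tr}(J_{xx})^2\le{\rm tr}J_{xx}/y_x\le1/\tau$. Hence

$$
\mathcal G\Phi^0\le\Phi^0_\tau+7n/\tau.
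$$

Take $\tau_s=(1+1/N)T-s$. Then

$$
\exp\Big(\Phi^0(\tau_s,M_s)-7n\int_0^s\frac{dr}{\tau_r}\Big)
$$

is a positive supermartingale. At $s=T$, the choice $y_x=\sqrt\eta$ gives $\Phi^0\ge\log|\det M_T|-o_\eta(1)$. At $s=0$, the maximizer is constant in $x$ by uniqueness, and $y_x^2\le\tau_0(N+\eta)$. Letting $\eta\to0$,

$$
\Sigma^N_{\rm tot}\le\Sigma_{\rm tot}\big((1+1/N)b\big)+\frac{7\log(N+1)}N.\tag{S15}
$$

## 6. Larkin length and the continuum model

The $y$-derivative of the expression in (1) is

$$
y\Big(\int_k\frac1{a(k)^2+y^2}-\frac1b\Big)\quad\text{(tot)},\qquad y\Big(\int_k\frac1{(a(k)+y)^2}-\frac1b\Big)\quad\text{(st)}.
$$

So the maximizer $y=y(b)$ is unique, and it is positive exactly when $b\int_ka(k)^{-2}>1$. For $A=\mu-t\Delta$ this means that $\mu$ lies below the Larkin mass $\mu_c$. For minima one then has $y=\mu_c-\mu$. For stationary points, $\partial_\mu\Sigma_{\rm tot}=-\int_ky^2/[a(a^2+y^2)]$. These recover the expressions in [1], whose units are $b=1$.

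Put $e(b)=y(b)^2/b$. In both cases

$$
b\,\Sigma_*'(b)=\frac{e(b)}2,\qquad e(b)\le\int_k\frac{y^2}{a(k)^2+y^2}\le1.\tag{S16}
$$

**Proof of Theorem 2.** The lower bounds follow from (2) and the monotonicity of $\Sigma_*$. By (S16), $\Sigma_*(\lambda b)-\Sigma_*(b)\le\frac12\log\lambda$ for $\lambda\ge1$. Inserting this in (S15) and in (3) gives (4). The series in (3) is $O(\varepsilon)$ for every $N$, because $\varepsilon$ is bounded and the weights decay faster than any exponential.

Now let $A=\mu-t\Delta$ and $d\le3$. For $k\in[-\pi,\pi]^d$ we have $a(k)\ge4t|k|^2/\pi^2$. The number of nonzero lattice momenta with $|k|\le r$ is at most $C(Lr)^d$. Separating the mode $k=0$ in (S16),

$$
e\le L^{-d}+C\int_0^\infty\frac{y^2\,r^{d-1}\,dr}{t^2r^4+y^2}\le L^{-d}+C'\Big(\frac yt\Big)^{d/2}\le L^{-d}+C'e^{d/4}\big(L_c^{-d}\big)^{1-d/4}.
$$

Young's inequality gives

$$
e(b)\le C\big(L^{-d}+L_c^{-d}\big).\tag{S17}
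$$

Replacing $b$ by $\lambda b$ with $\lambda\ge1$ multiplies $L_c^{-d}$ by $\lambda^{d/(4-d)}\le\lambda^3$. Integrating (S16),

$$
\Sigma_*(\lambda b)-\Sigma_*(b)\le C(\lambda^3-1)\big(L^{-d}+L_c^{-d}\big).
$$

Inserting this in (3) proves (5). ∎

**Proof of the Corollary.** In (1), replace $k$ by $k/L_c$ and $y$ by $ty/L_c^2$, and multiply by $L_c^d$. The quadratic term becomes $\frac32y^2$. As $L\to\infty$ at fixed $\mu>0$, the momentum sum converges to an integral.

As $L_c\to\infty$, the integrand tends to $\varphi_*(y/(m+k^2))$. It is dominated by $\varphi_*(\pi^2y/4k^2)$, which is integrable on $\mathbb R^d$ for $d\le3$. In both limits the convergence is locally uniform in $y$, since the functions are monotone in $y$ and the limits are continuous. The rescaled maximizers stay bounded by (S17). Therefore $L_c^d\Sigma_*(b)\to\sigma_*(m)$, and (5) gives the two-sided bound.

For $m=0$, apply the same convergence with $(1+2/N)b$ in place of $b$, and use (2). This gives the factor $(1+2/N)^{d/(4-d)}$.

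Finally, at $m=0$ the limiting integral vanishes at $y=0$ and has $y$-derivative $c_*y^{d/2-1}$. Maximizing $\frac2dc_*y^{d/2}-\frac32y^2$ gives (14). ∎
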